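# Lower Bounds for Dynamic MCMC Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic sampler keeps a sample from a Markov random field up to date while the field changes. Feng, He, Sun and Yin gave such samplers under coupling conditions that imply rapid mixing. They asked whether a well-connected state space is enough for cheap updates, and whether information-theoretic lower bounds separate dynamic sampling in small space from static sampling.

We prove such lower bounds unconditionally. They hold for high-temperature Ising models on which Gibbs sampling mixes in $O(n\log n)$ steps and every update can be absorbed by changing $O(\sqrt n)$ spins in expectation. Fix $\varepsilon>0$. Suppose a sampler stores $S\le n^{1-\varepsilon}$ bits besides the sample and reads $T$ entries of the input per update. Then:

- $(S+1)T\ge n^{2-\varepsilon}$ for the Sherrington–Kirkpatrick model at every inverse temperature $0<\beta<1/4$;
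- $(S+1)T\ge n^{1-\varepsilon}$ for Ising models whose maximum degree is a constant depending on $\varepsilon$.

With little storage, an update is therefore almost as expensive as sampling from scratch. The second bound is tight. For maximum degree $\Delta$ and spectral width $\rho\in[1/\Delta,1/2]$, the optimal update time without storage is $n^{1-\Theta(\log(1/\rho)/\log\Delta)}$.

## 1 Introduction

A Markov random field (MRF) describes a distribution on many variables through local interactions. The basic example is the Ising model. A symmetric $n\times n$ matrix $J$ with zero diagonal and a vector $h$ of external fields define

$$\mu_{J,h}(x)\propto\exp\left(\tfrac12x^\top Jx+h^\top x\right),\qquad x\in\{\pm1\}^n.$$

The standard Markov chain Monte Carlo (MCMC) algorithm for this distribution is Gibbs sampling. If the eigenvalues of $J$ lie in an interval of length $\rho<1$, it mixes in $O(n\log n)$ steps [2, 9]. Static sampling then takes time nearly linear in the size of the input.

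In *dynamic sampling*, introduced by Feng, Vishnoi and Yin [12], the model changes one parameter at a time and the sample must follow. Feng, He, Sun and Yin [11] obtained polylogarithmic update time from contractive couplings, by storing and editing a trajectory of the chain. Other dynamic samplers use strong spatial mixing on slowly growing graphs [10] or local sampling [16]. Local sampling has recently been extended to coupling-independent systems [17]. These algorithms work in regimes where a local change affects few spins.

Two questions raised in [11] concern the limits of this approach. Can a sample always be updated cheaply when the old and new state spaces are both well connected? Can an information-theoretic lower bound separate dynamic sampling with small time and space from static sampling?

The evident way to prove a lower bound is to count the spins that must change. A related count of influences gives the $\Omega(\sqrt n)$ bound of [17] for local sampling at the uniqueness threshold. Under the spectral condition above, counting changes cannot go beyond $\sqrt n$, because a coupling with $O(\sqrt n)$ expected disagreements always exists. We know of no earlier lower bound for dynamic sampling that exceeds the discrepancy of the best coupling.

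**Our results.** We show that finding the spins to change can require reading almost the whole input. This happens on typical instances of the Sherrington–Kirkpatrick (SK) model, at arbitrarily high fixed temperature. There, no sampler has both storage and update time at most $n^{1-\varepsilon}$. With storage $n^{o(1)}$, resampling from scratch is optimal up to a factor $n^{o(1)}$.

We prove a corresponding tradeoff on graphs of bounded degree, together with an algorithm showing that its exponent has the right order. The lower bounds allow constant error, amortization, and unlimited preprocessing and computation. They use only updates of external fields.

**Organization of the paper.** Section 2 defines the problem, Section 3 states the results, and Section 4 outlines the techniques. Section 5 collects preliminaries. Section 6 reduces the lower bounds to a query game, and Section 7 gives the algorithm. The corresponding proofs are in Sections 8 and 9. Section 10 lists open problems.

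## 2 Dynamic Sampling Problem

The *width* of $J$ is $\lambda_{\max}(J)-\lambda_{\min}(J)$. Let $\mathfrak I(n,\Delta,\rho)$ consist of the instances $(J,h)$ on $n$ vertices with width at most $\rho$, at most $\Delta$ nonzero entries in each row of $J$, and $\|h\|_\infty\le1$. An *update* changes one coupling $J_{uv}=J_{vu}$ or one field $h_v$, and keeps the instance in the class. As in [11], the update sequence is fixed in advance.

**Dynamic samplers.** The state of a sampler is an explicit configuration in $\{\pm1\}^n$ together with a string of $S$ bits. We call $S$ the *storage*. Random bits kept between updates count as storage.

The initial state is produced by arbitrary preprocessing. On an update, the sampler is told the old and new values. It may *probe* entries of the current instance and use fresh random bits, and then it replaces its state.

The sampler is *correct* if, initially and after every update, its configuration is within total variation distance $1/10$ of the current Gibbs distribution. It has *cost* $T$ if, for every $K$, the first $K$ updates use at most $KT$ probes in expectation. Computation, working memory and access to the state are free, so lower bounds on cost also apply to running time.

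**The SK model.** Here the couplings $J_{uv}$, $u<v$, are independent and uniform in $\{\pm\beta/\sqrt n\}$. The width is $4\beta+o(1)$ with probability $1-o(1)$ [13]. For $\beta<1/4$, static sampling thus takes time $O(n^2\log n)$.

## 3 Main Results

### 3.1 The Sherrington–Kirkpatrick model

**Theorem 3.1 (lower bound for the SK model).** Fix $0<\beta<1/4$ and $0<\varepsilon<1$. Consider a sampler with storage $S\le n^{1-\varepsilon}$. Suppose that, for all but an $o(1)$ fraction of SK matrices $J$, it is correct and has cost $T$ under field updates starting from $(J,0)$. Then, for large $n$,

$$T\ge \frac{n^{2-\varepsilon}}{S+1}.$$

### 3.2 Graphs of bounded degree

**Theorem 3.2 (lower bound for bounded degree).** Fix $0<\rho<1$ and $\Delta\ge4$ such that

$$\chi\triangleq\frac{9\log(512/\rho)}{\log\lfloor\Delta/2\rfloor}<\frac12.$$

If $n/(S+1)$ is large enough, every correct sampler for $\mathfrak I(n,\Delta,\rho)$ with storage $S$ has cost

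$$T\ge\left(\frac n{S+1}\right)^{1-\chi}.$$

Moreover, for large $n$ and any storage, some update sequence forces $n^{1/2-\chi}$ expected spin changes per update.

For fixed $\rho$, we have $\chi\to0$ as $\Delta\to\infty$. The constants are not optimized.

### 3.3 Tightness of the exponent

**Theorem 3.3 (sampler without storage).** Fix $0<\rho<1$ and $\Delta\ge2$, and let $c=\log(1/\rho)/\log(\Delta/\rho^2)$. There is a sampler for $\mathfrak I(n,\Delta,\rho)$ with $S=0$, error at most $1/n$ at all times, and expected update time $O(n^{1-c}\log^{3/2}n)$.

Real arithmetic and uniform random numbers have unit cost here. For $1/\Delta\le\rho\le1/2$, both $c$ and $\chi$ are $\Theta(\log(1/\rho)/\log\Delta)$. This gives the following corollary, whose lower bound is trivial when $\chi\ge1/2$.

**Corollary 3.4.** For $\Delta\ge4$ and $1/\Delta\le\rho\le1/2$, the optimal exponent of the update time with storage $n^{o(1)}$ is $1-\Theta(\log(1/\rho)/\log\Delta)$.

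## 4 Technique Overview

We switch on random fields at $K$ vertices. Their effect travels along paths, with the sign of a path equal to the product of the signs of its couplings. Summing over long paths gives a vector with which every true sample must correlate. We show that a sampler making few probes cannot produce any configuration with this correlation.

The old sample leaks information about every coupling. We account for this exactly with Nishimori's gauge transformation [20]. After multiplying each coupling by the old spins at its endpoints, the signs are slightly biased but independent of the old sample.

It remains to study a product of biased random matrices whose entries are revealed adaptively. For the SK model, we split vectors into sparse and flat parts, as is common in random matrix theory. This shows that any three consecutive revealed matrices, once centered, contract every vector.

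For bounded degree, we connect small butterfly networks by an expander. An induction on martingale variances compares the squared entries of the revealed product with the probabilities of a random walk. That walk quickly leaves the revealed set.

The use of matrix products is inspired by query lower bounds for Forrelation [1, 4, 21, 22] and for local linear solvers [3]. Level-by-level martingale arguments of a similar kind appear in [14]. To handle storage, we run many batches from one state and take a union bound over the stored string, following Borodin and Cook [6].

## 5 Preliminaries in Static Sampling

Unmarked norms are Euclidean or operator norms. Logarithms are natural.

### 5.1 Gibbs sampling

We run Gibbs sampling in continuous time, resampling each spin at rate one. Write $x^v$ for $x$ with spin $v$ flipped, and $\mathrm{Cov}_v$ for covariance given all spins except $v$.

**Proposition 5.1 ([2]).** For each $\rho<1$ there is $\alpha>0$ such that every $\pi=\mu_{J,h}$ of width at most $\rho$, with arbitrary $h$, satisfies

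$$\alpha\,\mathrm{Ent}_\pi f\le\sum_v\mathbb E_\pi\mathrm{Cov}_v(f,\log f)\qquad\text{for all }f>0.$$

We use three standard consequences.

- *Mixing.* For bounded fields, the chain is within $\delta$ of $\pi$ after time $O(\log(n/\delta))$.
- *Poincaré inequality.* $\mathrm{Var}_\pi f=O\big(\sum_v\mathbb E_\pi(f(x)-f(x^v))^2\big)$.
- *Concentration.* If $\sum_v(f(x)-f(x^v))^2\le\sigma^2$ for all $x$, then $\pi(|f-\mathbb E_\pi f|>u)\le2e^{-\alpha u^2/4\sigma^2}$.

Fixing spins replaces $J$ by a principal submatrix, so it does not increase the width.

Suppose an update changes $\mu$ to $\pi$. The exponent in the Gibbs weight changes by at most $2$. With $b=e^{-4}$, we can therefore write

$$\mu=\pi F/Z,\qquad b\le F\le1,\qquad Z=\mathbb E_\pi F,\tag{1}$$

where $F$ is a known function of at most two spins.

For $f$ that is $1$-Lipschitz in Hamming distance, the Poincaré inequality gives $|\mathbb E_\mu f-\mathbb E_\pi f|=|\mathrm{Cov}_\pi(F/Z,f)|=O(\sqrt n)$. By Kantorovich duality, $\mu$ and $\pi$ have a coupling with $O(\sqrt n)$ expected disagreements.

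### 5.2 Correlation bounds

**Proposition 5.2.** Let $X\sim\mu_{J,h}$, with width at most $\rho<1$ and arbitrary $h$. Then:

1. $\mathrm{Var}(u^\top X)\le\|u\|^2/(1-\rho)$ for every vector $u$;
2. if $f$ and $g$ depend on disjoint sets of spins, then $|\mathrm{Cov}(f,g)|\le\rho\sqrt{\mathrm{Var}f\cdot\mathrm{Var}g}$.

*Proof.* We use the decomposition of Bauerschmidt and Bodineau [5]. Let $A=(J-\lambda_{\min}I)^{1/2}$, and let $\phi$ be $AX$ plus an independent standard Gaussian vector. Given $\phi$, the spins are independent with fields $h+A\phi$.

The negative log-density of $\phi$ is $\|\phi\|^2/2-\sum_v\log\cosh(h+A\phi)_v$, up to a constant. Its Hessian is at least $(1-\rho)I$. Also, $\nabla\mathbb E[f\mid\phi]=A\,\mathrm{Cov}(f,X\mid\phi)$ has squared norm at most $\rho\,\mathrm{Var}(f\mid\phi)$.

The Brascamp–Lieb inequality gives $\mathrm{Var}\,\mathbb E[f\mid\phi]\le\frac\rho{1-\rho}\mathbb E\,\mathrm{Var}(f\mid\phi)$. Equivalently, $\mathrm{Var}\,\mathbb E[f\mid\phi]\le\rho\,\mathrm{Var}f$. Both claims follow from the independence of the spins given $\phi$. ∎

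### 5.3 Martingales and nets

A centered variable $\xi$ is *$\sigma$-subexponential* if $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2}$ whenever $|u|\sigma\le1$.

**Proposition 5.3.** Let $\mathcal M_t$ be a martingale starting at $0$. Let $\sigma_t\ge0$ be predictable, and put $V_t=\sum_{s\le t}\sigma_s^2$. For $u,v>0$, the probability that $V_t\le v$ and $|\mathcal M_t|\ge u\sqrt v$ for some $t$ is at most:

1. $2e^{-u^2/2}$, if each increment conditionally lies in an interval of length $2\sigma_t$;
2. $2e^{1-u}$, if each increment is conditionally $\sigma_t$-subexponential.

*Proof.* Stop just before $V_t$ exceeds $v$. Apply the maximal inequality to the supermartingales $\exp(\pm u\mathcal M_t/\sqrt v-u^2V_t/2v)$ and $\exp(\pm\mathcal M_t/\sqrt v-V_t/v)$, respectively. ∎

A symmetric convex body in $\mathbb R^d$ has a $1/4$-net, in its own norm, of size at most $9^d$. The maximum of a bilinear form over two such bodies is at most twice its maximum absolute value over the nets. Taking $u=3.5\sqrt d$ above gives the following.

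**Proposition 5.4.** Reveal adaptively some entries of a $d\times d$ matrix of independent, possibly biased signs. Center the revealed entries and replace the others by zero. With probability at least $1-e^{-d}$, the resulting matrix has norm at most $7\sqrt d$.

## 6 From Dynamic Samplers to a Query Game

### 6.1 Planted instances

Fix a graph and a coupling strength $\beta_0>0$. Draw edge signs $\Sigma$ with probability proportional to $\psi(\Sigma)\exp(\beta_0\sum_e\Sigma_e)$. Here $\psi\ge0$ is invariant under every transformation $\Sigma_{uv}\mapsto\Sigma_{uv}x_ux_v$ with $x\in\{\pm1\}^n$. Independently draw a uniform $X\in\{\pm1\}^n$, and set

$$J_{uv}=\beta_0\Sigma_{uv}X_uX_v.$$

The probability of $(J,X)$ is $\exp(\frac12X^\top JX)$ times a function of $J$. Hence, given $J$, the configuration $X$ is an exact sample from $\mu_{J,0}$.

A *network* is a sequence of disjoint vertex sets $V_0,\dots,V_L$, each identified with $[N]$. Let $\Sigma_l$ be the matrix of signs from $V_{l-1}$ to $V_l$, with zeros for non-edges. Let $U$ be the product $\Sigma_L\cdots\Sigma_1$ times a fixed positive normalization. The same product formed from the signs of $J$ is

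$$\widehat U=\mathrm{diag}(X_{V_L})\,U\,\mathrm{diag}(X_{V_0}).$$

A *batch* is a field vector $h=\sum_{j=1}^Ks_je_{v_j}$, with independent uniform vertices $v_j\in V_0$ and signs $s_j$. We test a configuration $y$ by

$$\Phi(y)\triangleq y_{V_L}^\top\widehat Uh=z^\top Ux,\qquad z_v=y_vX_v,\quad x_v=h_vX_v.\tag{2}$$

The first expression depends only on $(J,h,y)$. In the second, $x$ is again a random batch, independent of $(X,\Sigma)$.

**Condition 6.1 (detectable signal).** As $N\to\infty$, the parameters $\gamma,\Theta>0$ and $K$ satisfy $(\Theta/\gamma)^2=o(K)$ and $K=o(\sqrt N)$. With probability $1-o(1)$:

1. $J$ has width at most a constant $\rho<1$;
2. $\|U\|\le\Theta$;
3. $\mathbf 1^\top U\mathbf 1=(1+o(1))\gamma N$.

**Lemma 6.2 (true samples pass).** Assume Condition 6.1. Let $h$ be a batch independent of $J$, and let $Y\sim\mu_{J,h}$. Then $\Phi(Y)\ge K\gamma/2$ with probability $1-o(1)$.

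The proof is in Section 8.1.

### 6.2 The game

Take $M$ independent batches, each on some network, with tests $\Phi_1,\dots,\Phi_M$. The networks may coincide. A *player* sees $X$ and the batches, probes entries of $\Sigma$ adaptively, and outputs configurations $y_1,\dots,y_M$. It *wins* if $\Phi_i(y_i)\ge K\gamma/2$ for at least $M/2$ indices $i$.

**Lemma 6.3 (samplers give players).** Assume Condition 6.1 uniformly for these networks. Suppose a sampler with storage $S$ is correct and has cost $T$, with probability $1-o(1)$ over $J$. Then there are $2^S$ randomized players, each making at most $10MKT$ probes, such that for large $N$ at least one wins with probability at least $1/3$.

*Proof.* There is one player for each $\omega\in\{0,1\}^S$. For each $i$, it restarts the sampler from the state $(X,\omega)$ on the instance $(J,0)$ and performs the $K$ updates of batch $i$. It abandons any run that needs more than $10KT$ probes, or whose batch repeats a vertex.

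Let $(\widetilde X,\widetilde\omega)$ be the state produced by preprocessing. Given a $J$ on which the sampler is correct, couple this state with $X$ so that $\widetilde X=X$ with probability at least $9/10$.

A true run exceeds the probe limit with probability at most $1/10+o(1)$, by Markov's inequality. Its output fails the test with probability at most $1/10+o(1)$, by correctness and Lemma 6.2. A batch repeats a vertex with probability at most $K^2/N=o(1)$.

So player $\widetilde\omega$ passes each test with probability at least $2/3$. It therefore passes at least half of them with probability at least $1/3$. ∎

## 7 Dynamic Sampling without Storage

Consider an update as in (1). The algorithm usually runs Gibbs sampling near the update. Occasionally it restarts from a distribution whose bias cancels the bias left by the local run. Correction by a residual distribution is familiar from perfect sampling [15, 17].

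Let $R$ be the least integer with $(\Delta/\rho^2)^R\ge n$. Then $\rho^R=\Theta(n^{-c})$ and $\Delta^R=\Theta(n^{1-2c})$. Let $\Lambda$ consist of the vertices within distance $R$ of the updated vertices. Let $P$ be the kernel of Gibbs sampling for $\pi$, restricted to $\Lambda$ and run for time $C\log n$. Set

$$\eta=C\rho^R\sqrt{\log n},\qquad\delta=b/(12n^2).$$

Here $C=C(\Delta,\rho)$ is a large constant. We may assume $1/n\le\eta<1$.

**Lemma 7.1 (local smoothing).** $\pi(|PF-Z|>\eta b/8)\le\delta$.

**Algorithm 1: update of the sample $X$**

1. With probability $1-\eta$, apply $P$ to $X$ and return the result.
2. Otherwise, repeat the following until a configuration is returned.
   - Draw $Y,Y'$ independently by static Gibbs sampling, each within $\delta$ of $\pi$.
   - For each $y\in\{Y,Y'\}$, let $\widehat F(y)$ be the average of $F$ over $\lceil32(\eta b)^{-2}\log(2/\delta)\rceil$ independent draws from $P(y,\cdot)$.
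   - Let $\xi=\big(\widehat F(Y')-(1-\eta)\widehat F(Y)\big)/(2\eta)$. Return $Y$ with probability $\xi$, truncated to $[0,1]$.

Lemma 7.1 and Theorem 3.3 are proved in Section 9.

## 8 Proofs for the Lower Bounds

Throughout, $\Pi$ is the $N\times N$ matrix with all entries $1/N$.

### 8.1 Analysis of the test

*Proof of Lemma 6.2.* Put $t=\tanh1>3/4$. Consider a second experiment, in which $s_j=X_{v_j}s_j'$ for independent signs $s_j'$ of mean $t$. The likelihood of $s_j$ is proportional to $e^{s_jX_{v_j}}$. Given $J$ and the batch, $X$ therefore has law $\mu_{J,h}$, so we may take $Y=X$. Then

$$\Phi(Y)=\sum_{j=1}^Ks_j'\,(U^\top\mathbf 1)_{v_j}.$$

Given a $U$ satisfying Condition 6.1, the summands are independent. Each has mean $(1+o(1))t\gamma$ and second moment $\|U^\top\mathbf 1\|^2/N\le\Theta^2$. Chebyshev's inequality proves the claim in the second experiment.

Now fix $J$ of width at most $\rho$. The likelihood ratio of the batch between the two experiments is $\mathbb E_y\prod_j(1+ts_jy_{v_j})$, where $y\sim\mu_{J,0}$. With $y'$ an independent copy of $y$, its second moment in the first experiment is

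$$\mathbb E\Big(1+\frac{t^2}N\sum_{v\in V_0}y_vy'_v\Big)^K\le\mathbb E\exp\Big(\frac{Kt^2}N\sum_{v\in V_0}y_vy_v'\Big)\le\exp\Big(\frac{K^2}{2(1-\rho)N}\Big).$$

For the last step, $y$ has mean zero, and Proposition 5.2(1) bounds the Hessian of its log-moment-generating function everywhere. The bound is $1+o(1)$. Hence the two laws of $(J,h,Y)$ are $o(1)$ apart in total variation. ∎

### 8.2 The Sherrington–Kirkpatrick model

In this section we prove Theorem 3.1. Constants may depend on $\beta$ and $\varepsilon$.

**The instance.** Plant on the complete graph with $\beta_0=\beta/\sqrt n$ and $\psi=1$. The signs $\Sigma_e$ are independent with mean $\theta=\tanh\beta_0$. The density of the planted $J$ with respect to the SK law has second moment

$$\mathbb E_X\prod_{u<v}(1+\theta^2X_uX_v)\le\mathbb E_Xe^{\theta^2(\sum_vX_v)^2/2}\le(1-\beta^2)^{-1/2}.$$

By Cauchy–Schwarz, events of probability $o(1)$ under the SK law also have probability $o(1)$ under the planted law.

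Use one network with $L=3\lceil19/\varepsilon\rceil$ and $N=\lfloor n/(L+1)\rfloor$. Let $U=U_L\cdots U_1$, where $U_l=\Sigma_l/\sqrt N$. Then $\mathbb EU_l=\gamma_0\Pi$, where $\gamma_0=\theta\sqrt N$ is at most $1$ and bounded away from zero. Set

$$\gamma=\gamma_0^L,\qquad\Theta=8^L,\qquad K=\lceil\log^3N\rceil,\qquad M=S+1.$$

Suppose for contradiction that $(S+1)T<n^{2-\varepsilon}$. The players of Lemma 6.3 then make at most $Q=N^{2-\varepsilon+o(1)}$ probes.

With probability $1-o(1)$, no vertex is chosen more than $\log N$ times in the batches $x_1,\dots,x_M$, and $|\mathbf 1^\top x_i|\le\sqrt K\log N$ for all $i$. Fix such batches. By the Schur test, the matrix with columns $x_i$ has squared norm at most $K\log N$.

Also fix $X$, a player and its coins. We show that it wins with probability $e^{-\Omega(M\log N)}$.

**Two tail bounds.** Let $\tau$ denote the time when the player stops, and $\infty$ the time when all signs are revealed. Let $U_l^t$ be the conditional expectation of $U_l$ at time $t$, and put $\Xi_l^t=U_l^t-\gamma_0\Pi$. Let $\mathcal N$ be the event that all $\Xi_l^\tau$ and $\Xi_l^\infty$ have norm at most $7$. By Proposition 5.4, it fails with probability $O(e^{-N})$.

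Let $W^t$ be a product over consecutive layers, either of the $U_l^t$ or of the $\Xi_l^t$. For $t\in\{0,\tau\}$ and any matrix $B$ determined at time $t$,

$$\Pr\Big[\mathcal N\text{ and }|\langle B,W^\infty-W^t\rangle|>u\|B\|_F/\sqrt N\Big]\le2e^{-\Omega(u^2)}.\tag{3}$$

To see this, reveal the signs unknown at time $t$ one layer at a time. While a layer is being revealed, the other factors are fixed, and on $\mathcal N$ they have norm at most $8$. The squared coefficients of the signs in that layer thus sum to at most $64^L\|B\|_F^2/N$. Apply Proposition 5.3(1).

For a nonempty product of the $\Xi_l$ we have $W^0=0$. Applying (3) at both times gives, for fixed $B$,

$$\Pr\Big[\mathcal N\text{ and }|\langle B,W^\tau\rangle|>2u\|B\|_F/\sqrt N\Big]\le4e^{-\Omega(u^2)}.\tag{4}$$

From now on, write $\Xi_l=\Xi_l^\tau$.

**Lemma 8.1.** With probability $1-e^{-\Omega(M\log N)}$, we have $\|\Xi_L\cdots\Xi_1\|\le1/N$.

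*Proof.* Let $\kappa=\lceil N^{1-\varepsilon/4}\rceil\ge M$ and $\nu=N^{-\varepsilon/9}$. Call a vector *sparse* if it has at most $\kappa$ nonzero entries. Call it *flat* if its norm is at most $1$ and its entries are at most $\kappa^{-1/2}$ in absolute value. With the stated probability, $\mathcal N$ and the following hold for all $l$.

- **(a)** $|y^\top\Xi_lx|\le\nu$ and $|y^\top\Xi_{l+1}\Xi_lx|\le\nu$ for all sparse unit vectors $x,y$.
- **(b)** $|y^\top\Xi_lx|\le\nu$ for all flat $x,y$.

For (a), apply (4) with $u=O(\sqrt{\kappa\log N})$ to the at most $(9N)^{2\kappa}$ pairs from nets on all supports. The resulting bound is $O(\sqrt{\kappa\log N/N})\le\nu$.

For (b), the form $y^\top\Xi_l^tx$ is a martingale with $V_\tau\le Q/(N\kappa^2)$. Apply Proposition 5.3(1) with $u=O(\sqrt N)$ to the $9^{2N}$ pairs from a net of flat vectors. The resulting bound is $O(\sqrt Q/\kappa)\le\nu$.

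Write any vector as $v=v^\sharp+v^\flat$, where $v^\sharp$ keeps the $\kappa$ entries of largest absolute value. Then $v^\sharp$ is a closest sparse vector to $v$, and $v^\flat/\|v\|$ is flat. If $x$ is flat and $v=\Xi_lx$, then (b) gives

$$\|v^\flat\|^2=(v^\flat)^\top\Xi_lx\le7\nu.$$

So $\Xi_l$ maps every flat vector to within $O(\sqrt\nu)$ of a sparse vector.

Next let $x$ be a sparse unit vector, $v=\Xi_lx$ and $w=\Xi_{l+1}v$. By (a), $\|v^\sharp\|\le\nu$. Since $v^\flat/7$ is flat, $w$ is within $O(\sqrt\nu)$ of a sparse vector, so $\|w^\flat\|=O(\sqrt\nu)$. But (a) also gives $\|w^\sharp\|\le\nu$. Hence $\|\Xi_{l+1}\Xi_lx\|=O(\sqrt\nu)$.

Finally, split an arbitrary unit vector into its sparse and flat parts. Two steps shrink the sparse part. One step makes the flat part nearly sparse, and two more shrink it. Thus $\|\Xi_{l+2}\Xi_{l+1}\Xi_l\|=O(N^{-\varepsilon/18})$. Multiply over the $L/3\ge19/\varepsilon$ triples. ∎

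*Proof of Theorem 3.1.* Condition 6.1 holds. Its third item follows from (3) with $t=0$, $B=\mathbf 1\mathbf 1^\top$ and $u=\log N$.

Let $z_1,\dots,z_M\in\{\pm1\}^N$ be the player's outputs, as in (2). Take $u=\sqrt{M\log N}$. Each estimate below fails with probability $e^{-\Omega(M\log N)}$, including its union bound over $2^M$ choices.

For $I\subseteq[M]$, the matrix $B=\sum_{i\in I}z_ix_i^\top$ has $\|B\|_F^2\le MNK\log N$. Write $U^\tau=U_L^\tau\cdots U_1^\tau$. By (3), for every $I$,

$$\sum_{i\in I}z_i^\top(U-U^\tau)x_i\le M\sqrt K\log N.$$

Expand

$$U^\tau=\Xi_L\cdots\Xi_1+\gamma_0\sum_{l=1}^LU_L^\tau\cdots U_{l+1}^\tau\,\Pi\,\Xi_{l-1}\cdots\Xi_1.$$

By Lemma 8.1, the first term contributes $o(1)$ to each $z_i^\top U^\tau x_i$. The $l$-th summand contributes at most $8^L|\mathbf 1^\top\Xi_{l-1}\cdots\Xi_1x_i|$. Moreover,

$$\sum_{i=1}^M|\mathbf 1^\top\Xi_{l-1}\cdots\Xi_1x_i|\le2M\sqrt K\log N.$$

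For $l=1$ this holds by the choice of batches. For $l>1$, apply (4) to $B=\mathbf 1(\sum_i\pm x_i)^\top$ with every choice of signs.

Altogether, $\sum_{i\in I}z_i^\top Ux_i=O(M\sqrt K\log N)=o(MK)$ for all $I$. Winning requires this sum to reach $MK\gamma/4$ for some $I$. A union bound over the $2^S$ players shows that one of them wins with probability $o(1)$, contradicting Lemma 6.3. ∎

### 8.3 Graphs of bounded degree

In this section we prove Theorem 3.2. Put $d=\lfloor\Delta/2\rfloor$, $\beta_0=\rho/(32\sqrt d)$ and $\zeta=\chi/9$. Since $\zeta<1/18$, we have $d>(512/\rho)^{18}$.

**Blocks.** A *block* is a copy of $K_{d,d}$. Its signs are drawn independently with mean $\tanh\beta_0$, conditioned on their matrix having norm at most $8\sqrt d$. This condition has the invariance required in Section 6.1. By Proposition 5.4, it excludes probability at most $e^{-d}$.

By symmetry, all signs have the same mean $\theta$, and $|\theta-\tanh\beta_0|\le2e^{-d}$. Hence

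$$\gamma_0\triangleq\theta\sqrt d\in[\rho/64,\,1/2].$$

**Butterflies.** Let $D=d^m$. A *butterfly* has $m+1$ layers, each indexed by $[d]^m$. Step $i$ joins strings that agree outside coordinate $i$, so it is a disjoint union of blocks. All blocks are independent. Each input is joined to each output by exactly one forward path. The matrix of the butterfly is $G=D^{-1/2}\Sigma_m\cdots\Sigma_1$.

**Lemma 8.2.** There is an absolute constant $C_0\ge1$ such that, for all $x,y$, the variable $y^\top(G-\mathbb EG)x$ is $\sigma$-subexponential with $\sigma^2=C_0\|x\|^2\|y\|^2/D$.

*Proof.* Put $E_i=\mathbb E\Sigma_i$ and $\Xi_i=\Sigma_i-E_i$. A block has density at most $2$ with respect to independent signs, so its centered linear forms are subgaussian with an absolute constant. The blocks are independent. Thus a linear form in $\Xi_i$ with coefficient vector $a$ has $L^p$ norm $O(\sqrt p\,\|a\|)$ [23, Chapter 2].

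Applying this twice, with Minkowski's inequality, shows that a bilinear form in $\Xi_i$ and $\Xi_j$, $i\ne j$, has $L^p$ norm $O(p\|a\|)$ for $p\ge2$.

Expand $\sqrt D(G-\mathbb EG)$ according to the first and last steps, $i\le j$, at which the centered factor is taken. The corresponding term is

$$E_m\cdots E_{j+1}\;\Xi_j\Sigma_{j-1}\cdots\Sigma_{i+1}\Xi_i\;E_{i-1}\cdots E_1,$$

with a single $\Xi_i$ if $i=j$. Condition on the steps strictly between $i$ and $j$.

For input string $v$ and output string $u$, the edges of the path at steps $i$ and $j$ determine, and are determined by, the pair $(v_{\ge i},u_{\le j})$. Their coefficient is

$$\pm\,\theta^{\,i-1+m-j}\Big(\sum_{v_{<i}}x_v\Big)\Big(\sum_{u_{>j}}y_u\Big).$$

By Cauchy–Schwarz, the coefficient vector has norm at most $\gamma_0^{\,i-1+m-j}\|x\|\|y\|$. These bounds sum to at most $4\|x\|\|y\|$. The variable therefore has $L^p$ norm $O(p\|x\|\|y\|/\sqrt D)$ for all $p\ge2$, which gives the claim [23, Proposition 2.7.1]. ∎

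**The network.** Let $n'=\lfloor n/(S+1)\rfloor$ and $m=\lceil\sqrt{\log n'}\rceil$. Let $N$ be the largest multiple of $D$ not exceeding $n'/\log^2n'$. Then $D=N^{o(1)}$.

By [18], there is a $D$-regular bipartite multigraph with $N/D$ vertices on each side whose nontrivial singular values are at most $2\sqrt{D-1}$. Identify $[N]$ with its edges. For odd $l$, partition $[N]$ into *classes* by left endpoint. For even $l$, use the right endpoint.

*Stage* $l$ places an independent butterfly on each class, and its output layer is the input layer of stage $l+1$. Let $U_l$ be its block-diagonal matrix, and let $P_l$ be the projection that averages over classes. With $\lambda=2/\sqrt D$,

$$\mathbb EU_l=\gamma_0^mP_l,\qquad\|U_l\|\le8^m,\qquad\|P_{l+1}P_l-\Pi\|\le\lambda.$$

Let $k_0$ be the least integer with $(3\lambda)^{k_0-1}\le1/N$. Use $k=2k_0=O(\sqrt{\log N})$ stages, and put $U=U_k\cdots U_1$. The depth is $L=km=(4+o(1))\log N/\log d$, so the network has at most $n'$ vertices.

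The instance consists of $M=S+1$ independent disjoint networks, padded with isolated vertices. Its maximum degree is $2d\le\Delta$. Also $\|J\|\le16\beta_0\sqrt d=\rho/2$, so its width is at most $\rho$. Set

$$\gamma=\gamma_0^L,\qquad\Theta=8^L,\qquad K=\lceil N^{8.5\zeta}\rceil.$$

Then $\Theta/\gamma\le(512/\rho)^L=N^{4\zeta+o(1)}$, and $K=o(\sqrt N)$.

To finish checking Condition 6.1, reveal the butterflies stage by stage. The martingale for $\mathbf 1^\top U\mathbf 1$ starts at $\gamma N$. During stage $l$, the vector multiplying $U_l$ on the left has entries at most $1$. The vector on the right has norm at most $\Theta\sqrt N$. Lemma 8.2 gives $V_\infty\le C_0k\Theta^2N$, so Proposition 5.3(2) shows that the deviation is $o(\gamma N)$ with probability $1-o(1)$.

**Lemma 8.3 (one network).** Suppose a player sees a batch $x$, adaptively reveals at most $Q=\lfloor\lambda N/D\rfloor$ butterflies, and outputs $z\in\{\pm1\}^N$. With probability $1-o(1)$, uniformly over players,

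$$|z^\top Ux|\le\Theta\sqrt K\,N^{o(1)}\qquad\text{and}\qquad\|Ux\|_\infty\le\sqrt{K/N}\,N^{o(1)}.$$

*Proof.* Squares of vectors, and inequalities between vectors or matrices, are entrywise. Write $P_{ij}=P_j\cdots P_i$, a product of $r=j-i+1$ factors. Empty products equal $I$.

For $r\ge1$ we have $\|P_{ij}-\Pi\|\le\lambda^{r-1}$. Since $\|P_le_v\|=D^{-1/2}$, the entries of $P_{ij}$ are at most $1/N+\lambda^{r-1}/D\le1/N+\lambda^r$. Consequently,

$$P_{ij}(u,v)^2\le2\lambda^rP_{ij}(u,v)+4/N^2.\tag{5}$$

With probability $1-o(1)$, the batch has distinct vertices and, by Hoeffding's inequality, satisfies

$$(P_{1j}x)_u^2\le\log^2N\sum_vP_{1j}(u,v)^2x_v^2\qquad\text{for all }j,u.\tag{6}$$

Fix such a batch and the player's coins.

After the player stops, reveal everything in the first $k_0$ stages, and call this time $\tau$. Then reveal the rest stage by stage. Let $U_{ij}^t$ be the conditional expectation of $U_j\cdots U_i$ at time $t$. It is the product of the conditional expectations of its factors.

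Let $R_l^t$ be $P_l$ restricted to the classes revealed by time $t$. Put

$$B_l^t=\lambda P_l+(1-\lambda)R_l^t,\qquad B_{ij}^t=B_j^t\cdots B_i^t.$$

These matrices increase with $t$. They satisfy $R_l^t\le B_l^t$ and $\lambda^rP_{ij}\le B_{ij}^t\le P_{ij}$.

*Step 1: comparison with a random walk.* Let $A=\log^3N$, so that $A^k=N^{o(1)}$. We claim that, with probability $1-o(1)$,

$$(U_{ij}^ty)^2\le A^r\,(B_{ij}^t+\Pi/N)\,y^2\tag{7}$$

for all $t,i,j$, whenever $y$ is a standard basis vector, or $i=1$ and $y=x$.

Each coordinate of $U_{ij}^ty$ is a martingale in $t$. Apply Proposition 5.3(2) to all of them, with deviation parameter $10\log N$ and with each variance bound $2^s\|y\|^2/N^2$, $0\le s\le3\log_2N$. With probability $1-o(1)$, none of the exceptional events occurs. On this event we prove (7) by induction on $r$. The case $r=0$ is trivial.

Fix a coordinate $u$ and a time $t$. Let $w$ be coordinate $u$ of $(B_{ij}^t+\Pi/N)y^2$. Then $\|y\|^2/N^2\le w\le2\|y\|^2$. By (5) and (6), the squared initial value of the martingale is at most $4w\log^2N$.

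Suppose a butterfly of stage $l$ is revealed just after time $s<t$. The increment has the form in Lemma 8.2. Its two vectors are $U_{i,l-1}^sy$ and row $u$ of $U_{l+1,j}^s$, restricted to the class of that butterfly. Apply the induction hypothesis to both, and sum over the revealed butterflies:

$$V_t\le C_0A^{r-1}\sum_{l=i}^j\Big[(B_{l+1,j}^t+\Pi/N)\,R_l^t\,(B_{i,l-1}^t+\Pi/N)\,y^2\Big]_u\le3C_0kA^{r-1}w.$$

The last step uses $R_l^t\le B_l^t\le P_l$ and $P_l\Pi=\Pi P_l=\Pi$. Rounding up to the next variance bound in our list gives

$$(U_{ij}^ty)_u^2\le8w\log^2N+1200\,C_0kA^{r-1}w\log^2N\le A^rw$$

for large $N$. This proves (7).

For $j\ge k_0$, the entries of $P_{1j}$ are at most $2/N$. Hence (7) yields

$$\|U_{1j}^tx\|_\infty^2\le3A^kK/N\qquad\text{for all }t\text{ and all }j\ge k_0.\tag{8}$$

In particular, the second assertion of the lemma holds.

*Step 2: the revealed part.* For $l>k_0$, write $B_l^\tau=P_lW_lP_l$. Here $W_l$ is diagonal, with entries $1$ on revealed classes and $\lambda$ elsewhere. At most a $\lambda$ fraction of the classes is revealed, so these entries average at most $2\lambda$. Therefore

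$$\|W_{l+1}^{1/2}P_{l+1}P_lW_l^{1/2}\|\le\lambda+\|W_{l+1}^{1/2}\Pi W_l^{1/2}\|\le3\lambda.$$

Multiplying gives $\|B_{k_0+1,k}^\tau\|\le(3\lambda)^{k_0-1}\le1/N$. Also $B_{1,k_0}^\tau x^2\le(2K/N)\mathbf 1$. Summing (7) over coordinates gives $\|U_{1k}^\tau x\|^2\le3A^kK/N$, and hence

$$|z^\top U_{1k}^\tau x|\le\sqrt{3A^kK}.$$

*Step 3: the remaining part.* The vector $z$ is determined at time $\tau$, so $z^\top U_{1k}^tx$ is a martingale afterwards. While stage $l>k_0$ is revealed, the vectors on both sides of $U_l$ stay fixed. The left one has norm at most $\Theta\sqrt N$, and the right one satisfies (8).

Lemma 8.2 therefore bounds the total variance parameter by $3C_0kA^k\Theta^2K$. Proposition 5.3(2) completes the proof. ∎

*Proof of Theorem 3.2.* Suppose $T\le Q/(40K)$. Place one batch on each network. Each player from Lemma 6.3 makes at most $MQ/4$ probes. Answer each probe by revealing the entire butterfly containing it.

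Call a network *solved* if it receives at most $Q$ probes and its test is passed. A winning player solves at least $M/4$ networks. Since $\Theta\sqrt K\,N^{o(1)}=o(K\gamma)$, Lemma 8.3 shows that the best probability $p$ of solving a single network is $o(1)$.

We use the direct product argument of [8, 19]. At each time, let $p_i$ be the best conditional probability of solving network $i$, given its batch, its revealed butterflies and its remaining budget. Set $p_i=0$ if its budget has been exceeded.

For fixed $I\subseteq[M]$, the product $\prod_{i\in I}p_i$ is a supermartingale with initial mean $p^{|I|}$. Indeed, a probe changes only one factor and cannot increase its expectation. When the player stops, the unrevealed butterflies are still independent. Thus all networks in $I$ are solved with probability at most $p^{|I|}$.

It follows that some player wins with probability at most

$$2^S\,2^M\,p^{M/4}\le(4p^{1/4})^M=o(1).$$

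This contradicts Lemma 6.3. Hence $T>Q/(40K)=N^{1-8.5\zeta-o(1)}\ge(n/(S+1))^{1-\chi}$.

For the last assertion, use a single network with $n'=n$. Lemma 8.3 with $z=\mathbf 1$ gives $\Phi(X)=o(K\gamma)$. By Lemma 6.2 and correctness, the batch therefore raises the test value of the maintained sample by at least $K\gamma/4$, with probability at least $4/5-o(1)$.

One spin change alters $\Phi$ by at most $2\|Ux\|_\infty$. So the expected number of changes per update is at least

$$\gamma\sqrt{N/K}\,N^{-o(1)}\ge N^{1/2-8.25\zeta-o(1)}\ge n^{1/2-\chi}.\qquad∎$$

## 9 Proofs for the Dynamic Sampler

### 9.1 Local smoothing

*Proof of Lemma 7.1.* Let $g(x)=\mathbb E_\pi[F\mid x_{\Lambda^c}]$. Then $\mathbb E_\pi g=Z$. By mixing inside $\Lambda$, we have $\|PF-g\|_\infty\le b/(16n)\le\eta b/16$.

Fix $x$, and let $\nu$ be the conditional law on $\Lambda$. Flipping a spin $v$ changes $g$ only if $v$ is at distance $R+1$ from the update. In that case

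$$a_v\triangleq g(x^v)-g(x)=\mathrm{Cov}_\nu(F,\psi_v),$$

where $\psi_v$ is the density of the new conditional law with respect to $\nu$. It is at most $e^{4\Delta}$ and depends only on the neighbors of $v$ at distance $R$. Put $\Psi=\sum_va_v\psi_v$. Bounded degree and the Poincaré inequality give $\mathrm{Var}_\nu\Psi=O(\|a\|^2)$.

Under $\nu$, the configurations at distances $0,1,\dots,R$ form a Markov chain. By Proposition 5.2(2), each step contracts centered functions in $L^2$ by a factor $\rho$. Hence

$$\|a\|^2=\mathrm{Cov}_\nu(F,\Psi)\le\rho^R\sqrt{\mathrm{Var}_\nu\Psi}=O(\rho^R\|a\|).$$

So $\sum_v(g(x)-g(x^v))^2=O(\rho^{2R})$ for every $x$. For large $C$, concentration gives $\pi(|g-Z|>\eta b/16)\le\delta$. ∎

### 9.2 Analysis of the algorithm

*Proof of Theorem 3.3.* **Correctness.** By reversibility, applying $P$ to an exact sample from $\mu$ gives the law $\pi\cdot PF/Z$. Define the signed measure

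$$r(y)=\pi(y)\,\frac{Z-(1-\eta)PF(y)}{\eta Z}.$$

It has total mass one, and $(1-\eta)\,\pi\cdot PF/Z+\eta r=\pi$.

First suppose that $Y$ and $Y'$ are exact samples. Then

$$\mathbb E\big[\xi\,\mathbf 1[Y=y]\big]=\tfrac Z2\,r(y).$$

By Lemma 7.1 and Hoeffding's inequality, both estimates lie within $\eta b/4$ of $Z$, except with probability $4\delta$. When they do, $\xi\in[Z/4,3Z/4]$ and no truncation occurs. Otherwise, truncation changes $\xi$ by at most $1/(2\eta)$.

Let $q(y)$ be the probability that an actual trial returns $y$. Accounting also for the errors in $Y$ and $Y'$,

$$\|q-\tfrac Z2r\|_1\le\frac{2\delta}\eta+4\delta\le\frac Z{2n}.$$

Thus a trial succeeds with probability at least $b/4$, and the output law of step 2 is within $2/n$ of $r$ in $\ell_1$. If the old sample has error at most $1/n$, the new one has error at most $(1-\eta)/n+\eta/n=1/n$.

**Time cost.** An application of $P$ takes expected time $O(\Delta^R\log n)$. Step 2 uses $O(1)$ trials in expectation. The total expected time is

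$$O\big(\Delta^R\log n+\eta\,n\log n+\eta^{-1}\Delta^R\log^2n\big)=O(n^{1-c}\log^{3/2}n).$$

**Space cost.** Only the sample is kept between updates. ∎

## 10 Conclusion and Open Problems

Optimal mixing, even together with couplings of discrepancy $O(\sqrt n)$, does not make a sample cheap to update in small space. On the SK model such a sampler gains essentially nothing over restarting. On bounded-degree graphs it gains a polynomial factor whose exponent vanishes as the degree grows.

Our tradeoffs bound the product of storage and cost by nearly the input size. They do not exclude, for example, $S=T=n^{2/3}$ on bounded-degree graphs. Whether storage $n^{1-\varepsilon}$ still forces nearly linear update time remains open. Going beyond such product bounds is a known obstacle for other data structures with read-only input [7].

It would also be interesting to determine the constant in Corollary 3.4, and to prove comparable bounds for the hardcore model on random regular graphs. Finally, our proofs require an explicit sample. Samplers that only answer queries about individual spins need a different argument.

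## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

[3] A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.

[4] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

[5] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 2019.

[6] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.

[7] H. Corrigan-Gibbs and D. Kogan. The function-inversion problem: barriers and opportunities. *TCC*, 2019.

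[8] A. Drucker. Improved direct product theorems for randomized query complexity. *Computational Complexity*, 2012.

[9] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.

[10] W. Feng, H. Guo, and Y. Yin. Perfect sampling from spatial mixing. *Random Structures & Algorithms*, 2022.

[11] W. Feng, K. He, X. Sun, and Y. Yin. Dynamic MCMC sampling. arXiv:1904.11807, 2019. Later titled *Dynamic inference in probabilistic graphical models*.

[12] W. Feng, N. K. Vishnoi, and Y. Yin. Dynamic sampling from graphical models. *STOC*, 2019.

[13] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1981.

[14] U. Girish, A. Tal, and K. Wu. Fourier growth of parity decision trees. *CCC*, 2021.

[15] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

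[16] H. Liu, C. Wang, and Y. Yin. Local Gibbs sampling beyond local uniformity. *SODA*, 2026.

[17] H. Liu, C. Wang, Y. Yin, and C. Zhou. Exact local sampling from coupling independence. arXiv:2612.31093, 2026.

[18] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *FOCS*, 2015.

[19] N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *FOCS*, 1994.

[20] H. Nishimori. Internal energy, specific heat and correlation function of the bond-random Ising model. *Progress of Theoretical Physics*, 1981.

[21] A. Sherstov, A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

[22] A. Tal. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
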